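# Dimension-Free List Estimation: One Observation Versus $k$, in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-list estimation, $k$ candidates are proposed for an unknown vector and only the closest one is scored. The candidates may be designed jointly from one observation, or supplied by $k$ agents who each hold a separate observation. Zlatanov, Gohari, Shahrivari, and Rudakov compared these architectures through their decay exponents as $k\to\infty$. We compare them at every $k$. If the target and the observation are jointly log-concave, the two optimal distortions agree up to a universal constant, for every list size, dimension, and norm. Both are of the order of the squared radius at which the best single guess succeeds with probability $1/(2k)$. The characterization extends to agents with different channels, arbitrarily dependent observations, and singular posteriors. The main tool is a new dimension-free strengthening of the Prékopa–Leindler inequality, in which the deficit controls the ratio of the concentration functions of the two inputs. With no observation, the result determines the quantization error of every log-concave law in every norm, up to a universal constant.

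## I. Introduction

An estimator that may return $k$ candidates can spread them over the region left uncertain by one observation. Alternatively, $k$ agents can each take a fresh observation and return one candidate. The first architecture has coordination, and the second has $k$ times as much data.

Zlatanov, Gohari, Shahrivari, and Rudakov [1] asked which is better. For smooth models in $\mathbb R^d$ under Euclidean loss, they showed that the centralized distortion decays as $k^{-2/d}$. Under a bound on the posterior density, they also showed that no decentralized design has a better exponent. The constants in these results depend on the model, and $k^{-2/d}$ stays close to one until $k$ is exponential in $d$. Finite-$k$ bounds, comparisons of constants, and singular laws are left open in [1].

We address these three questions for all jointly log-concave models. Let $p(r)$ be the largest probability with which one guess, based on one observation, lands within distance $r$ of the target. Let $r_k$ be the smallest radius with $p(r_k)\ge 1/(2k)$. We prove that the optimal centralized distortion $D_1(k)$ and the optimal decentralized distortion $D_2^\star(k)$ satisfy
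$$
\tfrac12 r_k^2\le D_1(k)\le Cr_k^2,\qquad \tfrac12 r_k^2\le D_2^\star(k)\le Cr_k^2, \tag{1}
$$
where $C$ is an absolute constant. Thus $k-1$ additional observations, if they are not pooled, are worth at most a constant factor.

The lower bounds in (1) are the union bound, as used in [1, Proposition 1]. The difficulty is achievability. The function $p(r)$ looks only at the heaviest ball of each posterior, and its average may be dominated by rare, unusually informative observations. A list must instead cover the typical points of a typical posterior. In high dimension, a ball around such a point can be exponentially lighter than the heaviest ball. We show that enlarging the radius by a constant factor compensates for both effects.

### A. Choice of performance metric

We use the best-candidate distortion $\mathbb E[\min_i\|X-\widehat X_i\|^2]$, where $\|\cdot\|$ is an arbitrary norm. The norm describes the tolerance of whatever stage uses the list. Examples are the maximum norm for coordinate-wise tolerances and the operator norm for matrix estimation. We also bound the probability that all candidates miss a prescribed radius.

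### B. Contributions

**(1) A localized Prékopa–Leindler inequality:** Theorem 1 strengthens the classical inequality by a ratio of concentration functions. It holds for arbitrary integrable functions and arbitrary norms, with an explicit constant and the optimal exponent.

**(2) Centralized lists of nearly minimal size:** Theorem 2 shows that $\lceil es/p(r)\rceil$ candidates from one observation reach distance $15sr$ with probability at least $1-2e^{-s}$.

**(3) Optimal distortion of any team:** Theorem 3 determines the optimal distortion up to a universal constant for non-identical agents with arbitrarily dependent observations. It contains (1).

**(4) Specializations:** We give formulas for Gaussian models and for quantization, and show that log-concavity of the posteriors alone does not suffice.

### C. Related works

The high-rate analysis in [1] rests on Zador's theorem [2]. Merhav [3] derived entropy-power, Van Trees, Ziv–Zakai, and minimax lower bounds for centralized lists at finite $k$. He also noted that the entropy-power bound is loose for anisotropic posteriors. Our concern is a bound that is attained uniformly over models.

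The closest achievability results are those of Dereich, Fehringer, Matoussi, and Scheutzow [4] and of Graf, Luschgy, and Pagès [5]. They relate quantization of Gaussian measures on Banach spaces to small-ball probabilities, and obtain matching asymptotic orders under regularity conditions. Our result covers all log-concave laws, allows side information, and holds at each $k$. Without observations and in the limit $r\to0$, Theorem 2 corresponds to the comparability of Rényi entropies of log-concave densities [6], [7].

Stability estimates for the Prékopa–Leindler inequality, such as [8], treat small deficits with dimension-dependent constants. Eldan and Klartag [9] obtained high-dimensional stability estimates for convex bodies in terms of Euclidean quantities. Theorem 1 allows deficits of any size, any norm, and non-convex inputs.

Several devices in the proof are borrowed. These are the entropic form of the Prékopa–Leindler inequality [10], [11], entropically regularized transport [12], and region growing [13]. The strategy of minimizing a penalized entropy functional, and testing the minimizer by conditioning, follows the proof of Marton's conjecture by Gowers, Green, Manners, and Tao [14].

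### D. Notation

The closed unit ball of the norm is $B$. The symbols $c,C$ denote positive absolute constants, which may change between occurrences. Logarithms are natural. We write $h$ for differential entropy, $H$ for discrete entropy, $I$ for mutual information, and $\mathrm{KL}$ for relative entropy. For an integrable $u\ge0$ on $\mathbb R^d$ with $\int u>0$, set
$$
m_u(r)=\max_z\int_{z+rB}u,\qquad Q_u(r)=\frac{m_u(r)}{\int u}.
$$
Thus $Q_u$ is the concentration function of the normalized density.

### E. Paper structure

Section II defines the architectures. Section III presents the main results, Section IV gives examples, and Section V concludes. The appendices prove Theorems 1 and 3.

## II. Problem Formulation and Distortion Definitions

Let $X\in\mathbb R^d$ be the target and $Y\in\mathbb R^m$ an observation. Write $\mu_y$ for the posterior law, and define
$$
Q_y(r)=\max_z\mu_y(z+rB),\qquad p(r)=\mathbb E[Q_Y(r)].
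$$
Then $p(r)$ is the supremum of $\mathbb P(\|X-g(Y)\|\le r)$ over all rules $g$.

### A. Centralized $k$-List Estimation

As in [1], but for a general norm,
$$
D_1(k)=\inf_{g_1,\dots,g_k}\mathbb E\Big[\min_{1\le i\le k}\|X-g_i(Y)\|^2\Big].
$$

### B. Decentralized Estimation

A *team* consists of $k$ agents with observations $Y_1,\dots,Y_k$. Its optimal distortion is
$$
D^\star=\inf\ \mathbb E\Big[\min_{1\le i\le k}\|X-g_i(Y_i,U_i)\|^2\Big].
$$
The infimum is over measurable rules and over seeds $(U_1,\dots,U_k)$ independent of $(X,Y_1,\dots,Y_k)$. Fixing the seeds shows that deterministic rules give the same infimum.

When all $Y_i$ equal $Y$, we have $D^\star=D_1(k)$. When they are conditionally i.i.d. copies of $Y$ given $X$, we write $D^\star=D_2^\star(k)$. In the MMSE benchmark of [1], each of these agents outputs $\mathbb E[X|Y_i]$. Its distortion $D_2(k)$ is at least $D_2^\star(k)$.

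### C. Modeling remarks and scope

A law is *log-concave* if it has a log-concave density on some affine subspace. Our only assumption is that each pair $(X,Y_i)$ is log-concave. This includes all linear models $Y_i=A_iX+N_i$ with a log-concave prior and independent log-concave noise. Gaussian laws, Laplace laws, and uniform laws on convex bodies are allowed. So are noiseless measurements, whose posteriors are singular.

We use three classical facts.

**(F1) Prékopa–Leindler [15].** Let $0<\lambda<1$, and let $u,v,w\ge0$ be Borel functions with
$$
w(\lambda x+(1-\lambda)x')\ge u(x)^\lambda v(x')^{1-\lambda}\quad\text{for all }x,x'. \tag{2}
$$
Then $\int w\ge(\int u)^\lambda(\int v)^{1-\lambda}$.

**(F2) Displacement concavity of entropy [10].** Any two laws with bounded densities and bounded supports admit a coupling $(X,X')$ such that
$$
h(\lambda X+(1-\lambda)X')\ge\lambda h(X)+(1-\lambda)h(X').
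$$

**(F3) Dilation bounds of Latała [16] and Borell [17].** For a log-concave law $\mu$, any $z$, any $R>0$, and any $t\ge1$,
$$
\mu(z+tRB)\ge\min\{2/3,\ c\,t\,\mu(z+RB)\}.
$$
If $\mu(z+RB)\ge2/3$, then $\int\|x-z\|^4\,\mu(dx)\le CR^4$.

## III. Main Results in General Dimension

### A. A Localized Prékopa–Leindler Inequality

Fact (F1) can be improved whenever $v$ is concentrated on a ball while $u$ is spread over many larger balls.

**Theorem 1.** *Let $s\ge1$ and $\lambda=1/(1+s)$. Let $u,v,w\ge0$ be integrable Borel functions on $\mathbb R^d$ satisfying (2), with $\int u>0$ and $\int v>0$. Then, for every norm and every $r>0$,*
$$
\int w\ \ge\ \Big(\int u\Big)^{\lambda}\Big(\int v\Big)^{1-\lambda}\left(\frac{Q_v(r)}{Q_u(14sr)}\right)^{1-\lambda}. \tag{3}
$$

*Proof:* See Appendix A. ∎

Equality holds in (3) when $v=\mathbf 1_{rB}$, the function $u$ is the indicator of $n$ widely separated translates of $rB$, and $w$ is the smallest admissible function. Hence the exponent on the ratio cannot be increased. This exact exponent is what yields lists of size proportional to $1/p(r)$, rather than a power of it.

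### B. Centralized $k$-List Estimation

A list that reaches distance $r$ with probability $1/2$ needs at least $1/(2p(r))$ candidates. The next theorem matches this order at a proportional radius.

**Theorem 2.** *Let $(X,Y)$ be log-concave, $r>0$, and $s\ge1$. There are $N=\lceil es/p(r)\rceil$ rules such that*
$$
\mathbb P\Big(\min_{1\le i\le N}\|X-g_i(Y)\|>15sr\Big)\le2e^{-s}. \tag{4}
$$
*Moreover,*
$$
\mathbb E\big[Q_Y(15sr)^{-s}\big]\le p(r)^{-s}. \tag{5}
$$

*Proof:* In Steps 1 and 2 we assume that $(X,Y)$ has a density $f$, and prove both claims with $14$ in place of $15$.

*Step 1: Every event contains a heavy ball.* For a Borel set $A\subset\mathbb R^d\times\mathbb R^m$ with sections $A_y$, put
$$
a(y)=\mu_y(A_y),\qquad b(y)=\max_z\mu_y\big(A_y\cap(z+14srB)\big).
$$
Interpret $a(a/b)^s$ as zero where $a=0$. Fix $y_0,y_1$, let $\lambda=1/(1+s)$, and let $\bar y=\lambda y_0+(1-\lambda)y_1$. By joint log-concavity, the functions
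$$
u=f(\cdot,y_0)\mathbf 1_{A_{y_0}},\qquad v=f(\cdot,y_1),\qquad w=f(\cdot,\bar y)
$$
satisfy (2). Since $s\lambda=1-\lambda$, Theorem 1 gives
$$
f_Y(\bar y)\ge\left[f_Y(y_0)\,a(y_0)\Big(\frac{a(y_0)}{b(y_0)}\Big)^s\right]^\lambda\big[f_Y(y_1)\,Q_{y_1}(r)\big]^{1-\lambda}.
$$
This also holds trivially if $\int u$ or $\int v$ vanishes. Applying (F1) in the variable $y$ yields
$$
\mathbb E\left[a(Y)\Big(\frac{a(Y)}{b(Y)}\Big)^s\right]\le p(r)^{-s}. \tag{6}
$$
Taking $A$ to be the whole space proves (5).

*Step 2: Greedy covering.* For each $y$, choose $N$ balls of radius $14sr$ in succession, each capturing as much of the uncovered posterior mass as possible. The captured mass is measurable in $y$, continuous in the center, and vanishes at infinity. The centers can therefore be chosen measurably.

If every step captures at least a fraction $s/N$ of the remaining mass, then at most $e^{-s}$ is left. For such $y$, set $A_y=\varnothing$. For every other $y$, let $A_y$ be the uncovered set just before the first step that captures a smaller fraction. Then $a/b\ge N/s$ wherever $a>0$, so (6) gives
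$$
\mathbb E[a(Y)]\le\Big(\frac{s}{Np(r)}\Big)^s\le e^{-s}.
$$
The final uncovered mass is at most $e^{-s}+a(y)$. This proves (4).

*Step 3: Singular laws.* Express $Y$ in coordinates on the affine hull of its support. If $Y$ is constant, replace it by an independent Gaussian variable. Let $X_\varepsilon=X+\varepsilon U$, with $U$ independent and uniform on $B$. Then $(X_\varepsilon,Y)$ has a log-concave density, and its success probability at radius $r+\varepsilon$ is at least $p(r)$.

Apply Steps 1 and 2 to this pair at radius $r+\varepsilon$. Since $\|X-X_\varepsilon\|\le\varepsilon$, both conclusions hold for $X$ at radius $14s(r+\varepsilon)+\varepsilon$. This is at most $15sr$ for small $\varepsilon$. ∎

### C. Decentralized Estimators

Let $p_i(r)$ be the single-guess success probability of the pair $(X,Y_i)$, and define
$$
r_\star=\inf\Big\{r>0:\ \sum_{i=1}^kp_i(r)\ge\tfrac12\Big\}.
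$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. If each pair $(X,Y_i)$ is log-concave, then for every $k$, every norm, and every dependence structure among the observations,*
$$
\tfrac12r_\star^2\le D^\star\le Cr_\star^2.
$$

*Proof:* See Appendix B. ∎

The radius $r_\star$ depends only on the $k$ individual channels. Changing the dependence among the observations therefore changes the optimal distortion by at most a constant factor.

### D. Comparison at Every List Size

Apply Theorem 3 once with identical observations and once with conditionally independent ones.

**Corollary 1.** *If $(X,Y)$ is log-concave, then (1) holds. In particular, for every $k$, $d$, $m$, and every norm,*
$$
c\,D_1(k)\le D_2^\star(k)\le C\,D_1(k),\qquad D_1(k)\le C\,D_2(k).
$$

*Remark 1 (An explicit comparison):* Suppose that $k$ agents with a common log-concave model reach distance $r$ with probability at least $1/2$, using any rules. Then $p(r)\ge1/(2k)$. By Theorem 2 with $s=3$, one observation and $17k$ candidates reach distance $45r$ with probability at least $0.9$.

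## IV. Specializations and Examples

### A. Gaussian models

If $(X,Y)$ is jointly Gaussian, every posterior is a translate of the law of $Z=X-\mathbb E[X|Y]$. The function $z\mapsto\mathbb P(Z\in z+rB)$ is even and log-concave, so it is largest at zero. Hence $p(r)=\mathbb P(\|Z\|\le r)$, and $r_k$ is the $1/(2k)$-quantile of $\|Z\|$.

In the isotropic additive model of [1], $Z\sim\mathcal N(0,\sigma_{X|Y}^2\mathbf I)$. The Euclidean norm and the maximum norm give, respectively,
$$
r_k^2=\sigma_{X|Y}^2\,F_{\chi^2_d}^{-1}\Big(\frac1{2k}\Big),\qquad r_k^2=\sigma_{X|Y}^2\,F_{\chi^2_1}^{-1}\big((2k)^{-1/d}\big),
$$
where $F_{\chi^2_n}$ is the chi-squared distribution function. By (1), these formulas describe both architectures at all list sizes.

### B. Quantization of log-concave laws

Taking $Y$ constant gives the following.

**Corollary 2.** *For every log-concave $X$, every norm, and every $k\ge1$,*
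$$
\tfrac12r_k^2\le\inf_{x_1,\dots,x_k}\mathbb E\Big[\min_i\|X-x_i\|^2\Big]\le Cr_k^2,
$$
*where $r_k$ is the smallest radius of a ball of probability at least $1/(2k)$.*

### C. Two limiting examples

*Log-concave posteriors do not suffice.* Let $X\sim\mathcal N(0,1)$, and let each observation reveal $X$ with probability $1/2$ and be an erasure otherwise. Every posterior is log-concave. The centralized list must quantize the prior half of the time, so $D_1(k)=\Theta(k^{-2})$. The MMSE benchmark errs only if all $k$ observations are erased, so $D_2(k)=2^{-k}$.

*The radius must be enlarged.* Take an isotropic Gaussian posterior of variance $\sigma^2$ and the Euclidean norm. As $r\to0$, we have $1/p(r)\sim(2\pi\sigma^2)^{d/2}/\mathrm{Vol}(rB)$. Any set of posterior mass $1/2$ has volume at least $(2\pi e\sigma^2)^{d/2}e^{-o(d)}$. For fixed $L<\sqrt e$, covering such a set by balls of radius $Lr$ therefore takes more than $1/p(r)$ balls, by a factor exponential in $d$.

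## V. Conclusion

In jointly log-concave models, the union bound determines the optimal best-candidate distortion up to a universal constant. One observation with $k$ candidates is consequently comparable to $k$ separately processed observations, at every list size and in every norm and dimension.

We have not determined the best constants. The greedy lists also require maximizing posterior mass over balls, and we leave open whether the same guarantee can be achieved efficiently.

## Appendix A: Proof of Theorem 1

We first express maximal correlation as an integral of mutual information. We then prove the theorem with a smaller exponent, and finally raise the exponent by region growing.

### A. Correlation as an integral of information

Fix vectors $\zeta_1,\dots,\zeta_n$ of dual norm at most one, and a probability vector $\pi$ with positive entries. For a bounded random vector $X$, define
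$$
W(X)=\sup\mathbb E\langle\zeta_J,X-\mathbb EX\rangle,
$$
where the supremum is over couplings of $X$ with an index $J\sim\pi$.

**Lemma 1.** *Suppose that $\|X-\mathbb EX\|\le R$ almost surely. For each $t>0$ there are numbers $\alpha_j$ such that the channel*
$$
q(j|x)=\frac{\exp(\alpha_j+\langle\zeta_j,x\rangle/t)}{\sum_l\exp(\alpha_l+\langle\zeta_l,x\rangle/t)} \tag{7}
$$
*with input $X$ has output law $\pi$. Its mutual information $I_X(t)$ satisfies*
$$
I_X(t)\le\frac{2R^2}{t^2},\qquad\int_0^\infty I_X(t)\,dt=W(X).
$$

*Proof:* Consider the convex function
$$
\alpha\mapsto\mathbb E\log\sum_l e^{\alpha_l+\langle\zeta_l,X\rangle/t}-\sum_l\pi_l\alpha_l.
$$
It is unchanged when a common constant is added to all $\alpha_l$. It is coercive modulo such shifts, because $X$ is bounded and all $\pi_l>0$. At a minimizer, $\mathbb E[q(j|X)]=\pi_j$.

For any channel $q'$ with the same output law,
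$$
0\le\mathbb E\,\mathrm{KL}\big(q'(\cdot|X)\,\|\,q(\cdot|X)\big)=I(J;X)-\tfrac1t\mathbb E\langle\zeta_J,X\rangle+\text{const},
$$
where $J$ is the output of $q'$ and the constant does not depend on $q'$. Thus $q$ attains
$$
\Psi(t)=\max_{J\sim\pi}\big\{\mathbb E\langle\zeta_J,X-\mathbb EX\rangle-tI(J;X)\big\}.
$$
The function $\Psi$ is convex, and $-I_X(t)$ is a subgradient at $t$. Since $I(J;X)\le\log n$, we have $\Psi(0+)=W(X)$.

The independent coupling gives $\Psi(t)\ge0$. Pinsker's inequality gives $\Psi(t)\le R\sqrt{2I_X(t)}-tI_X(t)$. Hence $I_X(t)\le2R^2/t^2$ and $\Psi(\infty)=0$. Integrating the subgradient completes the proof. ∎

### B. The inequality with a smaller exponent

**Lemma 2.** *Let $s,\lambda,u,v,w$ be as in Theorem 1. Suppose that $u$ and $v$ are bounded, that $u$ has bounded support, and that $v$ vanishes outside $s^{-1}B$. Then*
$$
\int w\ge\Big(\int u\Big)^\lambda\Big(\int v\Big)^{1-\lambda}Q_u(6)^{-1/8}. \tag{8}
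$$

*Proof:* Let $\mu_0$ and $\nu_0$ be the probability laws with densities proportional to $u$ and $v$. Call a pair of laws $(\mu,\nu)$ *admissible* if they have bounded densities with respect to $\mu_0$ and $\nu_0$, respectively. Their entropies are then finite.

*Step 1: A penalized deficit.* For an admissible pair, define
$$
\delta(\mu,\nu)=\sup h(S)-\lambda h(\mu)-(1-\lambda)h(\nu),\qquad S=\lambda X+(1-\lambda)X'.
$$
The supremum is over couplings of $X\sim\mu$ and $X'\sim\nu$ for which $S$ has a density of finite entropy. By (F2) and boundedness of the supports, $0\le\delta<\infty$. Set
$$
\tau(\mu,\nu)=\delta(\mu,\nu)+\tfrac18\mathrm{KL}(\mu\|\mu_0),
$$
and let $\tau_*$ be the infimum of $\tau$ over admissible pairs.

For any such coupling of $\mu_0$ and $\nu_0$, Gibbs' inequality and (2) give
$$
h(S)\le\log\!\int\! w-\mathbb E\log w(S)\le\log\!\int\! w-\lambda\,\mathbb E\log u(X)-(1-\lambda)\,\mathbb E\log v(X').
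$$
Here $\mathbb E\log u(X)=\log\int u-h(\mu_0)$, and likewise for $v$. Therefore
$$
\tau_*\le\delta(\mu_0,\nu_0)\le\log\frac{\int w}{(\int u)^\lambda(\int v)^{1-\lambda}}.
$$
It remains to show that $\tau_*\ge-\frac18\log Q_u(6)$. Fix $\varepsilon>0$ and an admissible pair with $\tau(\mu,\nu)\le\tau_*+\varepsilon$. We will show that $\mu$ is almost supported on a ball of radius $6$.

*Step 2: Splitting both laws by a common index.* Put $V=sX'$, so that $V\in B$ and $S=\lambda(X+V)$. Fix $(\zeta_j)$, $\pi$, and $t>0$. Let $q_1$ be the channel (7) for $X\sim\mu$ with parameter $t$. Let $q_2$ be the channel (7) for $V$ with parameter $t/3$. Write $I_1=I_X(t)$ and $I_2=I_V(t/3)$.

Let $\mu_j$ and $\nu_j$ be the conditional laws of $X$ and $X'$ given output $j$ of their respective channels. Each pair $(\mu_j,\nu_j)$ is admissible.

Draw $J\sim\pi$, and then draw $(X,X')$ from any coupling allowed in the definition of $\delta(\mu_J,\nu_J)$. The result is a coupling of $\mu$ and $\nu$. Under it, the law of $J$ given $X$ is $q_1$, and the law of $J$ given $V$ is $q_2$.

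By the choice of parameters, the probability vector
$$
\bar q(j)=\frac{q_1(j|X)^{3/4}\,q_2(j|V)^{1/4}}{\sum_lq_1(l|X)^{3/4}\,q_2(l|V)^{1/4}}
$$
is proportional to $\exp\big(\bar\alpha_j+\frac3{4t}\langle\zeta_j,X+V\rangle\big)$ for some constants $\bar\alpha_j$. It is therefore a function of $S$ alone. Its denominator is at most one by Hölder's inequality. Consequently,
$$
H(J|S)\le-\mathbb E\log\bar q(J)\le\tfrac34H(J|X)+\tfrac14H(J|V),
$$
that is,
$$
I(J;S)\ge\tfrac34I_1+\tfrac14I_2. \tag{9}
$$

Now use the identities
$$
h(S)=h(S|J)+I(J;S),\qquad h(X)=h(X|J)+I_1,\qquad h(X')=h(X'|J)+I_2.
$$
Since (9) holds for every choice of the conditional couplings, we may optimize over them. With $\kappa=\frac34-\lambda\ge\frac14$, this gives
$$
\delta(\mu,\nu)\ge\sum_j\pi_j\,\delta(\mu_j,\nu_j)+\kappa(I_1-I_2).
$$
Also, $\sum_j\pi_j\mathrm{KL}(\mu_j\|\mu_0)=\mathrm{KL}(\mu\|\mu_0)+I_1$. Because each $\tau(\mu_j,\nu_j)\ge\tau_*$, we obtain
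$$
\varepsilon\ge\kappa(I_1-I_2)-\tfrac18I_1\ge\kappa\big(\tfrac12I_1-I_2\big).
$$
Thus, for every $(\zeta_j)$, every $\pi$, and every $t>0$,
$$
I_X(t)\le2I_V(t/3)+8\varepsilon. \tag{10}
$$

*Step 3: Integration.* Let $R$ be the diameter of the support of $\mu_0$, which does not depend on $\varepsilon$. By (10) and Lemma 1,
$$
W(X)\le6W(V)+\int_0^\infty\min\Big\{8\varepsilon,\frac{2R^2}{t^2}\Big\}dt=6W(V)+8R\sqrt\varepsilon. \tag{11}
$$

Let $\varphi(x)=\max_j\{\langle\zeta_j,x\rangle-\beta_j\}$. Choose $\pi$ to be the law of the first maximizing index at $X-\mathbb EX$, omitting indices of probability zero. Then (11) gives
$$
\begin{aligned}
\mathbb E\varphi(X-\mathbb EX)&\le W(X)-\sum_j\pi_j\beta_j\\
&\le6W(V)-\sum_j\pi_j\beta_j+8R\sqrt\varepsilon\\
&\le\mathbb E\varphi\big(6(V-\mathbb EV)\big)+8R\sqrt\varepsilon.
\end{aligned}
$$
The last inequality holds because $\varphi$ dominates each of its affine pieces.

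The function $\varphi(x)=(\|x+6\,\mathbb EV\|-6)_+$ is an increasing limit of such maxima, so the bound applies to it as well. It vanishes at $6(V-\mathbb EV)$ because $V\in B$. With $z=\mathbb EX-6\,\mathbb EV$, we conclude that
$$
\mathbb E(\|X-z\|-6)_+\le8R\sqrt\varepsilon.
$$

*Step 4: Conclusion.* Fix $\gamma>0$ and put $\theta=\mu(z+(6+\gamma)B)$. By Markov's inequality, $\theta\ge1-8R\sqrt\varepsilon/\gamma$. Since $\delta\ge0$, data processing gives
$$
8(\tau_*+\varepsilon)\ge\mathrm{KL}(\mu\|\mu_0)\ge-\theta\log Q_u(6+\gamma)-H_b(\theta),
$$
where $H_b$ is the binary entropy. Let $\varepsilon\to0$ and then $\gamma\to0$. The function $Q_u$ is continuous because $u$ is bounded. Hence $\tau_*\ge-\frac18\log Q_u(6)$. ∎

### C. Raising the exponent

Restrict $v$ to a ball attaining $m_v(r)$. Translate $v$ and $w$ so that this ball is centered at zero, and rescale the norm so that $sr=1$. Then $v$ vanishes outside $s^{-1}B$, and (3) becomes
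$$
\int w\ge\Big(\int u\Big)\left(\frac{\int v}{m_u(14)}\right)^{1-\lambda}.
$$
By truncation and monotone convergence, we may assume that $u$ and $v$ are bounded and have bounded supports. By homogeneity, we may also assume that $\int v=m_u(14)=1$. We must prove that $\int w\ge\int u$.

We remove balls from $\mathbb R^d$ one at a time. Let $\Omega$ be the open set not yet removed, and let $u'=u\mathbf 1_\Omega$. Stop if $\int u'=0$. Otherwise, set $a(t)=-\log m_{u'}(t)$. This function is nonincreasing, and it is nonnegative for $t\le14$.

There is a $t\in\{6,8,10,12\}$ with
$$
-\tfrac12a(t)+\tfrac18\big(a(6)-a(t)\big)\ge-a(t+2). \tag{12}
$$
Indeed, if $a(t+2)\ge a(t)/2$ for some $t\in\{6,8,10\}$, that value works. Otherwise $a(6)\ge8a(12)$, and the left side of (12) is nonnegative at $t=12$.

For this $t$, choose $z$ attaining $m_{u'}(t)$, and put $G=\Omega\cap(z+tB)$. The function $u\mathbf 1_G$ has integral $e^{-a(t)}$. Its concentration function at radius $6$ is at most $e^{a(t)-a(6)}$. The set $\lambda(G+B)$ is $\sigma$-compact, and the triple
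$$
u\mathbf 1_G,\qquad v,\qquad w\mathbf 1_{\lambda(G+B)}
$$
satisfies (2). Using Lemma 2, $\lambda\le1/2$, and (12), we get
$$
\int_{\lambda(G+B)}w\ \ge\ e^{-\lambda a(t)+(a(6)-a(t))/8}\ \ge\ e^{-a(t+2)}\ \ge\int_{z+(t+2)B}u'. \tag{13}
$$

Remove the ball $z+(t+2)B$ from $\Omega$ and repeat. Every point of a later set $G$ is at distance greater than $2$ from every point of an earlier one. The sets $\lambda(G+B)$ are therefore pairwise disjoint.

Each $G$ meets the bounded support of $u$, so this separation also forces the process to stop after finitely many steps. By then all the mass of $u$ has been removed. Summing (13) over the steps gives $\int w\ge\int u$. ∎

## Appendix B: Proof of Theorem 3

We need two consequences of (5).

**Lemma 3.** *If $(X,Y)$ is log-concave, $r>0$, and $t\ge1$, then*
$$
p(tr)\ge c\min\{1,\,t\,p(r)\},\qquad\mathbb E\big\|X-\mathbb E[X|Y]\big\|^4\le C\Big(\frac r{p(r)}\Big)^4. \tag{14}
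$$

*Proof:* By (5) with $s=1$ and Markov's inequality, $Q_Y(15r)\ge p(r)/2$ with probability at least $1/2$. The posteriors are log-concave, so (F3) gives the first claim for $t\ge15$. For $t<15$, it follows from monotonicity of $p$.

By (F3), for every $R>0$ some ball of radius $CR/Q_y(R)$ has $\mu_y$-mass at least $2/3$. The second part of (F3) bounds the fourth moment about the center of that ball. By Jensen's inequality, the center may be replaced by the posterior mean at the cost of a constant. Thus
$$
\mathbb E\big[\|X-\mathbb E[X|Y]\|^4\,\big|\,Y\big]\le CR^4\,Q_Y(R)^{-4}.
$$
Take $R=60r$ and apply (5) with $s=4$. ∎

For a given design, write $\Lambda=\min_i\|X-g_i(Y_i,U_i)\|$.

**Lower bound.** If $0<r<r_\star$, then $\mathbb P(\Lambda\le r)\le\sum_ip_i(r)<1/2$. Hence $\mathbb E\Lambda^2\ge r^2/2$. Let $r\uparrow r_\star$.

**Upper bound.** Fix $r>r_\star$ and put $\rho_i=p_i(r)$, so that $\sum_i\rho_i\ge1/2$. Number the agents so that $\rho_1$ is largest. Agent 1 outputs $\mathbb E[X|Y_1]$. By Lemma 3,
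$$
\mathbb E\Lambda^4\le C(r/\rho_1)^4. \tag{15}
$$
If $\rho_1\ge1/4$, this already gives $\mathbb E\Lambda^2\le Cr^2$.

Otherwise, $\sum_{i\ge2}\rho_i\ge1/4$. Let $L=\lfloor\log_2(1/\rho_1)\rfloor$. For $i\ge2$ and $1\le l\le L$, we have $2^l\rho_i\le1$, so (14) gives $p_i(2^lr)\ge c\,2^l\rho_i$. Apply Theorem 2 to $(X,Y_i)$ at radius $2^lr$ with $s=3l$. It gives a list $\mathcal L_{il}(Y_i)$ of deterministic size
$$
N_{il}\le\frac{Cl}{2^l\rho_i}.
$$
Except with probability $2e^{-3l}$, this list contains a point within distance $R_l=45\,l\,2^lr$ of $X$. Call agent $i$ *good at level $l$* when it does.

Each agent $i\ge2$ uses an independent private seed to choose a level $l\in\{1,\dots,L\}$, giving level $l$ probability at least $1/(l(l+1))$. The agent then outputs a uniformly chosen entry of $\mathcal L_{il}(Y_i)$.

Fix $l$. The expected total weight $\sum\rho_i$ of the agents that are not good is at most $2e^{-3l}\sum_{i\ge2}\rho_i$. By Markov's inequality, the good agents have total weight at least $1/8$, except with probability $4e^{-3l}$. This uses no independence among the observations.

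Now condition on $(X,Y_1,\dots,Y_k)$, and suppose that the good agents have weight at least $1/8$. The seeds are independent, so the probability that no good agent outputs a point within $R_l$ of $X$ is at most
$$
\exp\Big(-\sum_{i\text{ good}}\frac1{l(l+1)N_{il}}\Big)\le\exp(-c\,2^l/l^3).
$$
Therefore
$$
\mathbb P(\Lambda>R_l)\le4e^{-3l}+\exp(-c\,2^l/l^3)\le Ce^{-3l},\qquad1\le l\le L.
$$

Combining this with (15), the bound $1/\rho_1\le2^{L+1}$, and the Cauchy–Schwarz inequality, we obtain
$$
\begin{aligned}
\mathbb E\Lambda^2&\le R_1^2+\sum_{l=1}^{L-1}R_{l+1}^2\,\mathbb P(\Lambda>R_l)+\big(\mathbb E\Lambda^4\big)^{1/2}\,\mathbb P(\Lambda>R_L)^{1/2}\\
&\le Cr^2\Big(1+\sum_{l\ge1}l^2(4e^{-3})^l+(4e^{-3/2})^L\Big)\le Cr^2,
\end{aligned}
$$
since $4e^{-3/2}<1$. Letting $r\downarrow r_\star$ completes the proof. ∎
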